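# A Polynomial Algorithm for M-Stationary Points of Cournot Electricity EPECs on Radial Networks, and Hardness under Loop Flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the equilibrium program with shared equilibrium constraints (EPEC) in which single-plant Cournot generators anticipate the nodal prices set by a system operator. Demands are linear, costs are convex quadratic, and minimum outputs are allowed. For radial networks, and for all networks without Kirchhoff's voltage law, we prove that an M-stationary point always exists and we compute one exactly in polynomial time. Its sorted price vector is lexicographically smallest among all C-stationary points. We then show, using markets with positive minimum outputs, that this result is sharp. Every direct current network with a cycle carries a market without M-stationary points. On general direct current networks, finding a C-stationary point is PPAD-hard and deciding whether an M-stationary point exists is NP-complete. Even on stars, deciding whether an S-stationary point or an equilibrium exists is NP-hard.

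**Key words:** *EPEC, M-stationarity, electricity market, minimum cut, polynomial algorithm, PPAD*

**Mathematics Subject Classification:** *90C33, 91A65, 90C35, 68Q17*

## 1 Introduction

Consider an electricity market on a connected simple graph $(V,E)$. The lines are oriented arbitrarily, and the incidence matrix $B$ has entries $+1$ at tails and $-1$ at heads. Line $e$ has capacity $K_e>0$. Node $i$ has inverse demand $a_i-b_id_i$ with $b_i>0$, and we put $w_i:=1/b_i$. Generator $k=1,\dots,N$ is located at node $i(k)$. It chooses an output $q_k\in Q_k:=[\underline q_k,\bar q_k]\subset\Re_+$ at cost $C_k(q_k)=\alpha_kq_k+\beta_kq_k^2$ with $\beta_k\ge0$.

The flows $f$ lie in a subspace $\mathcal L\subseteq\Re^E$. In a *direct current (DC) network*, $\mathcal L=\{\mathrm{diag}(\chi)B^T\theta\mid\theta\in\Re^V\}$ for given susceptances $\chi>0$. In a *transport network*, $\mathcal L=\Re^E$. The two models coincide on trees, which are also called *radial* networks.

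Given $q$, the system operator maximizes $\sum_i(a_id_i-\frac12b_id_i^2)$ over the feasible consumptions and flows. Its optimality system in $y=(d,f,p,\lambda^+,\lambda^-)$ is

$$\begin{cases}d+Bf=\sum_kq_k\mathbf 1_{i(k)},\quad f\in\mathcal L,\quad B^Tp+\lambda^+-\lambda^-\in\mathcal L^\perp,\\ 0\le K-f\perp\lambda^+\ge0,\quad 0\le K+f\perp\lambda^-\ge0,\\ 0\le d_i\perp p_i-a_i+b_id_i\ge0,\quad i\in V,\end{cases}\tag{1.1}$$

where $p$ is the vector of nodal prices. Each generator solves

$$\min_{q_k,\,y}\ C_k(q_k)-p_{i(k)}q_k\quad\text{s.t.}\quad q_k\in Q_k,\ \ (1.1).\tag{1.2}$$

The problems (1.2) form an EPEC with shared equilibrium constraints.

Models of this kind are a principal application of EPECs [2, 3, 18]. They may have no equilibrium even on two nodes, because an importing generator can gain by withholding output until a line congests [2]. Downward et al. [6] characterize the capacities of a radial network for which the unconstrained Cournot equilibrium survives. Barquín and Vázquez [1] iterate on the price responses that the generators anticipate. Existence and tractability are recovered if the generators do not anticipate the operator [4]. The complexity of Cournot competition on firm–market graphs, with no operator, is classified in [10].

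Since equilibria may fail to exist, one computes Clarke (C-), Mordukhovich (M-) or strongly (S-) stationary points instead. General fixed point and smoothing arguments reach Clarke-type stationarity; see [11, 13]. Guo and Lin [9] write all three systems as constrained equations and apply a globalized Levenberg–Marquardt method. Its accumulation points are stationary for a merit function, but need not solve the equations. On a three-node instance of the market above, it found a C-stationary and an M-stationary point but no S-stationary point. This leaves open which of the three systems is solvable at all, and which can be solved efficiently.

We answer these questions as follows.

| Networks | C-stationary point | M-stationary point | S-stationary point |
|---|---|---|---|
| transport, including radial | exists, polynomial time | exists, polynomial time | existence NP-complete |
| general DC | finding one is PPAD-hard | existence NP-complete | existence NP-complete |

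The main result is Theorem 3.5. It needs no constraint qualification, strict complementarity, error bound or starting point. Theorem 4.2 shows that trees are exactly the DC networks on which M-stationary points exist for all data. Theorems 4.4 and 5.1 give the hardness results, and the latter also covers local and global equilibria. To our knowledge, neither the existence theorem nor these complexity results were known for this model.

Our model differs from the example in [9] in two respects. First, we pay the nodal price $p_i$, which equals the price $a_i-b_id_i$ used there whenever $d_i>0$. Second, we allow $\underline q_k>0$, including *must-run* generators with $\underline q_k=\bar q_k$. The algorithm covers $\underline q=0$, but the negative results use positive minimum outputs. Adding one constant to all $a_i$ and $\alpha_k$ only shifts the prices, so we do not restrict their signs.

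We write $\mathbf 1_i$ for a unit vector, $\mathbf 1$ for the vector of ones, $t^\pm:=\max\{\pm t,0\}$, and $\mathrm{mid}$ for the median of three numbers. The normal cone to $Q$ at $q$ is $N_Q(q)$. For disjoint $X,X'\subseteq V$, $K(X,X')$ is the total capacity of the lines joining them. Complexity statements refer to rational data in binary.

## 2 Stationarities and Reformulations

Write the complementarity pairs in (1.1) as $0\le G_j\perp H_j\ge0$, in the order displayed. A pair is *biactive* if $G_j=H_j=0$. We use the standard definitions [9, 15].

**Definition 2.1.** A feasible point $(q,y)$ is *weakly stationary* if, for each $k$, the Lagrangian of (1.2), with the terms $-u_jG_j-v_jH_j$ for the pairs, is stationary for some multipliers with $u_jG_j=v_jH_j=0$. The multipliers may depend on $k$. The point is

- *C-stationary* if they can be chosen with $u_jv_j\ge0$ for all $j$;
- *M-stationary* if they can be chosen with $u_jv_j=0$ or $u_j,v_j>0$ for all $j$;
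- *S-stationary* if they can be chosen with $u_j,v_j\ge0$ for all biactive $j$.

It is a *global (local) equilibrium* if it is a global (local) solution of (1.2) for each $k$. It is *B-stationary* if no problem (1.2) has a descent direction in its tangent cone.

We have S $\Rightarrow$ M $\Rightarrow$ C, and the three notions coincide if no pair is biactive. Local equilibria and S-stationary points are B-stationary [15].

**Lemma 2.2.** *The Lagrangian of generator $k$ is stationary if and only if there are $\pi,\delta\in\Re^V$, $\varphi\in\mathcal L$ and $u^\pm\in\Re^E$ such that*

$$\begin{cases}p_{i(k)}-C_k'(q_k)-\pi_{i(k)}\in N_{Q_k}(q_k),\\ \delta+B\varphi=q_k\mathbf 1_{i(k)},\\ B^T\pi-u^++u^-\in\mathcal L^\perp,\end{cases}\tag{2.1}$$

*where the multipliers $(u_j,v_j)$ of the three families of pairs are*

$$(u_e^+,\varphi_e),\qquad(u_e^-,-\varphi_e),\qquad(b_i\delta_i-\pi_i,-\delta_i).\tag{2.2}$$

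*In this case,*

$$q_k\pi_{i(k)}=\sum_ib_i\delta_i^2+\sum_ju_jv_j.\tag{2.3}$$

*Proof.* The linear constraints contribute the terms $\pi^T(\sum_{k'}q_{k'}\mathbf 1_{i(k')}-d-Bf)$ and $\varphi^T(B^Tp+\lambda^+-\lambda^-)$ with $\varphi\in\mathcal L$. Let $-\delta_i$ be the multiplier of $p_i-a_i+b_id_i\ge0$. Differentiating in $q_k$, $p$ and $f\in\mathcal L$ gives (2.1). Differentiating in $\lambda^\pm$ and $d$ gives (2.2). Finally, $q_k\pi_{i(k)}=\pi^T\delta+\pi^TB\varphi=\pi^T\delta+(u^+-u^-)^T\varphi$, which is (2.3). □

Once the active sets and the signs of the multipliers are fixed, each stationarity system becomes a linear system of polynomial size, possibly with strict inequalities. Hence the existence of a C-, M- or S-stationary point is a problem in NP. If such a point exists, then a rational one of polynomial size exists.

## 3 Algorithm for Transport Networks

In this section $\mathcal L=\Re^E$. We determine the price zones one at a time, in increasing order of price. The scheme resembles the decomposition methods of Megiddo [12] and Fujishige [7]. The new difficulty is that a generator's supply depends on the zone that contains it, since a larger zone has a more elastic demand.

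For a price $\rho$ and $X\subseteq V$, put

$$w(X,\rho):=\sum_{i\in X,\ a_i\ge\rho}w_i,\qquad D(X):=\sum_{i\in X}w_i(a_i-\rho)^+,\qquad h(X):=D(X)+K(X,V\setminus X).$$

The function $h$ is submodular. For disjoint $X,X'$, it satisfies

$$h(X'\cup X)-h(X')=D(X)+K\big(X,V\setminus(X'\cup X)\big)-K(X,X').\tag{3.1}$$

For $\sigma\ge0$, define the supply function

$$S_k(\rho,\sigma):=\mathrm{mid}\Big\{\underline q_k,\ \bar q_k,\ \frac{\sigma(\rho-\alpha_k)}{1+2\beta_k\sigma}\Big\}.$$

It is continuous and nondecreasing in each argument, and $S_k(\rho,0)=\underline q_k$. For $\sigma>0$,

$$q_k=S_k(\rho,\sigma)\iff\rho-C_k'(q_k)-q_k/\sigma\in N_{Q_k}(q_k).\tag{3.2}$$

If $i(k)\in Z\subseteq V$, let $Z[k]$ be the component containing $i(k)$ of the subgraph induced by $Z$. Put

$$s_k^Z:=S_k\big(\rho,w(Z[k],\rho)\big),\qquad s^Z(X):=\sum_{i(k)\in X}s_k^Z\quad(X\subseteq Z).$$

Note that $s_k^Z$ is nondecreasing in $Z$.

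Let $T\subsetneq V$ be the set of nodes whose prices are already fixed. For $Z\subseteq V\setminus T$, define the supermodular function

$$\Phi_Z(A):=s^Z(A)-h(T\cup A),\qquad A\subseteq Z.$$

Its smallest and largest maximizers can be found by a minimum cut computation.

**Definition 3.1.** A set $Z\subseteq V\setminus T$ is *viable* for $T$ at price $\rho$ if it maximizes $\Phi_Z$, that is,

$$s^Z(X)\ge h(T\cup Z)-h\big((T\cup Z)\setminus X\big)\quad\text{for all }X\subseteq Z.\tag{3.3}$$

It is *strictly viable* if it is the only maximizer.

Thus a viable set can serve its own demand while importing at capacity from $T$ and exporting at capacity to all remaining nodes.

**Ascending Price Algorithm:**

**Step 0:** Set $T:=\emptyset$, $\rho_0:=\min_i\{a_i-b_i(1+\sum_k\bar q_k)\}$ and $r:=1$.

**Step 1:** Find the least price $\rho_r>\rho_{r-1}$ at which a nonempty set is viable for $T$. Let $Z_r$ be the largest viable set at that price.

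**Step 2:** On $Z_r$, set $p_i:=\rho_r$ and $d_i:=w_i(a_i-\rho_r)^+$. Saturate all lines from $Z_r$ toward $V\setminus(T\cup Z_r)$. Choose the outputs and flows inside $Z_r$ by Lemma 3.4.

**Step 3:** Set $T:=T\cup Z_r$. If $T=V$, stop. Otherwise set $r:=r+1$ and go to Step 1.

The next three lemmas show that these steps are well defined.

**Lemma 3.2.** *Fix $T$ and $\rho$.*

(i) *There is a viable set $Z$ containing every viable set. It can be found by at most $|V|+1$ minimum cut computations.*

(ii) *No nonempty set is viable for $T\cup Z$ at price $\rho$.*

*Proof.* (i) Start with $Z:=V\setminus T$, and replace $Z$ by the largest maximizer $A$ of $\Phi_Z$ until $A=Z$. The final set is viable. If $Y\subseteq Z$ is viable, then supermodularity and $s^Z\ge s^Y$ give

$$\Phi_Z(A\cup Y)-\Phi_Z(A)\ge\Phi_Z(Y)-\Phi_Z(A\cap Y)\ge\Phi_Y(Y)-\Phi_Y(A\cap Y)\ge0.$$

Hence $Y\subseteq A$, so no viable set is lost in any replacement.

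(ii) Let $Y$ be viable for $T\cup Z$, and put $U:=T\cup Z\cup Y$. For $X\subseteq Z\cup Y$, let $X_1:=X\cap Z$ and $X_2:=X\cap Y$. By submodularity and (3.3),

$$\begin{aligned}h(U)-h(U\setminus X)&\le\big[h(U)-h(U\setminus X_2)\big]+\big[h(T\cup Z)-h((T\cup Z)\setminus X_1)\big]\\&\le s^Y(X_2)+s^Z(X_1)\le s^{Z\cup Y}(X).\end{aligned}$$

So $Z\cup Y$ is viable for $T$, and $Y=\emptyset$ by (i). □

At any price $\rho\le\rho_0$, the demand of a single node exceeds $\sum_k\bar q_k$, so no nonempty set is viable for $T=\emptyset$. Together with Lemma 3.2(ii), this shows that whenever Step 1 begins, no nonempty set is viable at $\rho_{r-1}$.

**Lemma 3.3.** *The price $\rho_r$ exists. For rational data, its size is bounded by a polynomial in the input size, independently of $r$, and it can be computed in polynomial time. At this price, no nonempty set is strictly viable, and every component $Y$ of $Z_r$ has $w(Y,\rho_r)>0$.*

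*Proof.* Let $a^*:=\max_ia_i$. The set $V\setminus T$ is viable at every $\rho\ge a^*$, because then $h(V)=0$ and $h\ge0$. Hence $\rho_{r-1}<a^*$.

The intercepts $a_i$ divide $(\rho_{r-1},a^*]$ into intervals $(c,c']$, on each of which $w(\cdot,\rho)$ is constant. On such an interval, every function

$$\Delta_{Z,A}(\rho):=\Phi_Z(Z)-\Phi_Z(A)$$

is continuous, nondecreasing and piecewise affine. Its right limit at $c$ is at most its value at $c$, because $w(\cdot,c)\ge w(\cdot,c')$. So a set that is viable somewhere in $(c,c']$ stays viable up to $c'$. A set that is not viable at $c$ is not viable immediately to the right of $c$.

Take the first interval for which a nonempty set is viable at $c'$. No nonempty set is viable on $[\rho_{r-1},c]$ or immediately to the right of $c$. By continuity, the least price $\rho_r$ exists and lies in $(c,c']$.

Some $\Delta_{Z,A}$ vanishes at $\rho_r$ and is negative immediately to its left. Hence $\rho_r$ is the zero of a nonconstant affine function. The coefficients of this function have polynomial size and do not involve earlier prices. Bisection with the test of Lemma 3.2(i), followed by continued fraction rounding [17, Chapter 6], finds $\rho_r$ exactly in polynomial time.

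A nonempty strictly viable set would remain viable slightly below $\rho_r$, which is impossible. Finally, a component $Y$ of $Z_r$ is itself viable, by (3.1) and (3.3). If $w(Y,\rho_r)=0$, then all the functions $\Delta_{Y,A}$ are constant on $(c,c']$. Then $Y$ is again viable below $\rho_r$, a contradiction. □

**Lemma 3.4.** *Let $Z=Z_r$ and $\rho=\rho_r$. Suppose that the lines from $T$ into $Z$, and from $Z$ into $V\setminus(T\cup Z)$, are saturated. One can find in polynomial time a chain*

$$Z=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_J=\emptyset,$$

*together with outputs and feasible flows inside $Z$, such that:*

(i) *every node $i\in Z$ is balanced with consumption $w_i(a_i-\rho)^+$;*

(ii) *every line between $A_j$ and $Z\setminus A_j$ is saturated away from $A_j$;*

(iii) *$s_k^{A_j}\le q_k\le s_k^Z$ whenever $i(k)\in A_j\setminus A_{j+1}$.*

*Proof.* If $A_j\ne\emptyset$, let $A_{j+1}$ be the smallest maximizer of $\Phi_{A_j}$. It is a proper subset, because $A_j$ is not strictly viable. Fix the flows required by (ii). It remains to treat each layer $L:=A_j\setminus A_{j+1}$ separately.

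The consumption of $X\subseteq L$ plus its net export over the lines already fixed is

$$R(X):=D(X)+K\big(X,V\setminus(T\cup A_j)\big)-K(X,T\cup A_{j+1}).$$

Join an auxiliary root to each node of $L$, and bound the flow on this arc by the bounds on net injection that (iii) imposes. By Hoffman's circulation theorem [16, Theorem 11.2], the required outputs and flows exist if and only if, for all $X\subseteq L$,

$$s^{A_j}(X)\le R(X)+K(X,L\setminus X),\qquad s^Z(X)\ge R(X)-K(X,L\setminus X).$$

By (3.1), the two right-hand sides equal

$$h(T\cup A_{j+1}\cup X)-h(T\cup A_{j+1})\quad\text{and}\quad h(T\cup A_j)-h\big((T\cup A_j)\setminus X\big).$$

The first inequality holds because $A_{j+1}$ maximizes $\Phi_{A_j}$. For the second, put $A_{-1}:=Z$. Then $A_j$ maximizes $\Phi_{A_{j-1}}$ for every $j\ge0$, and $s^{A_{j-1}}\le s^Z$. A maximum flow computation now gives the outputs and flows. □

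We can now state the main result.

**Theorem 3.5.** *On every transport network, and in particular on every radial DC network, the EPEC (1.2) has an M-stationary point. The ascending price algorithm finds one in at most $|V|$ iterations, and in polynomial time for rational data. Its price vector, sorted in increasing order, is lexicographically smallest among those of all C-stationary points.*

*Proof.* The bounds on the running time follow from Lemmas 3.2–3.4. For a line $e$ from $i$ to $i'$, put $\lambda_e^\pm:=(p_{i'}-p_i)^\pm$. The prices $\rho_r$ increase strictly, and lines between different zones are saturated toward the higher price. Hence (1.1) holds.

*M-stationarity.* Fix $k$. Let $i(k)$ lie in the zone $Z$ with price $\rho$, and in its layer $A_j\setminus A_{j+1}$. Put

$$Y':=A_j[k]\subseteq Y:=Z[k],\qquad\sigma':=w(Y',\rho)\le\sigma'':=w(Y,\rho).$$

By Lemma 3.3, $\sigma''>0$. By Lemma 3.4(iii) and continuity, $q_k=S_k(\rho,\sigma)$ for some $\sigma\in[\sigma',\sigma'']$. We claim that some $m\ge0$ satisfies

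$$\rho-C_k'(q_k)-m\in N_{Q_k}(q_k),\qquad m\sigma'\le q_k\le m\sigma''.$$

If $\sigma>0$, take $m:=q_k/\sigma$ and use (3.2). If $\sigma=0$, then $\sigma'=0$ and $q_k=\underline q_k$, and every large $m$ works. So we can choose $m'\in[0,m]$ with

$$q_k=m\sigma'+m'(\sigma''-\sigma').$$

Define $\pi:=m$ on $Y'$, $\pi:=m'$ on $Y\setminus Y'$, and $\pi:=0$ elsewhere. Put $\delta_i:=w_i\pi_i$ if $i\in Y$ and $a_i\ge\rho$, and $\delta_i:=0$ otherwise. Then $\sum_i\delta_i=q_k$.

Extend a spanning tree of $Y'$ to a spanning tree of $Y$. Let $\varphi$ be the flow on this tree with $\delta+B\varphi=q_k\mathbf 1_{i(k)}$. Deleting a tree line that joins $Y'$ to $Y\setminus Y'$ cuts off a part that does not contain $i(k)$. Since $\delta\ge0$, the flow $\varphi$ on such a line points away from $Y'$ or vanishes.

Orient every saturated line along its flow $f_e$; reversing a line only exchanges its two pairs. Put $u^+:=B^T\pi$ and $u^-:=0$. Then (2.1) holds, and it remains to check the pairs (2.2).

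- A line between $Y'$ and $Y\setminus Y'$ joins $A_j$ to $Z\setminus A_j$, so it is saturated away from $Y'$. Here $\lambda_e^\pm=0$, $u_e^+=m-m'\ge0$ and $\varphi_e\ge0$.
- A line with exactly one end in $Y$ joins different zones. It is saturated, and $\varphi_e=0$.
- Every other line has $u_e^\pm=0$. If $\varphi_e\ne0$, the line lies in $Y$, so $\lambda_e^\pm=0$.
- A node $i\in Y$ with $a_i\ge\rho$ has $b_i\delta_i-\pi_i=0$ and $p_i-a_i+b_id_i=0$. A node $i\in Y$ with $a_i<\rho$ has $\delta_i=d_i=0$. At all other nodes both multipliers vanish.

In every case $u_jG_j=v_jH_j=0$, and either $u_jv_j=0$ or $u_j,v_j>0$. The point is therefore M-stationary.

*Minimality of the prices.* Let $(\tilde q,\tilde y)$ be C-stationary, and put $T:=Z_1\cup\dots\cup Z_{r-1}$. Suppose that $\tilde p=p$ on $T$ and, if $r>1$, that $\tilde p>\rho_{r-1}$ outside $T$. Let $\rho$ be the least value of $\tilde p$ outside $T$, and let $Z$ be the set of nodes where it is attained. We show that $Z$ is viable for $T$ at $\rho$.

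Let $i(k)\in Z$ with $\tilde q_k>\underline q_k$, and put $Y:=Z[k]$. Every line leaving $Y$ joins nodes with different prices. It therefore has a positive multiplier $\tilde\lambda_e^+$ or $\tilde\lambda_e^-$, and so $\varphi_e=0$ in the system (2.1) of generator $k$. Hence $\sum_{i\in Y}\delta_i=\tilde q_k>0$. Moreover $\delta_i=0$ for $i\in Y$ with $a_i<\rho$, so $w(Y,\rho)>0$. By (2.3) and the Cauchy–Schwarz inequality,

$$\tilde q_k\pi_{i(k)}\ge\sum_{i\in Y}b_i\delta_i^2\ge\tilde q_k^2/w(Y,\rho).$$

Since $\tilde q_k>\underline q_k$, (2.1) gives $\rho-C_k'(\tilde q_k)\ge\pi_{i(k)}$. It follows that $\tilde q_k\le s_k^Z$. This inequality also holds when $\tilde q_k=\underline q_k$.

The lines from $Z$ toward $V\setminus(T\cup Z)$ are saturated. So the total output of any $X\subseteq Z$ is at least

$$D(X)+K\big(X,V\setminus(T\cup Z)\big)-K\big(X,(T\cup Z)\setminus X\big).$$

By (3.1), this proves (3.3).

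Consequently, either $\rho>\rho_r$, or $\rho=\rho_r$ and $Z\subseteq Z_r$. Unless $(\rho,Z)=(\rho_r,Z_r)$, the sorted vector $\tilde p$ is lexicographically larger than the sorted vector $p$. In the remaining case we pass to $r+1$. □

If no pair is biactive at the computed point, then it is a local equilibrium. Indeed, each feasible set is then locally polyhedral. Along it $\Delta q_k\,\Delta p_{i(k)}=-\sum_ib_i\Delta d_i^2\le0$, so the objective of (1.2) is convex there. The next example has a biactive line.

**Example 3.6.** Take two nodes with $a_i=12$ and $b_i=1$, joined by a line of capacity $2$. Each node has one generator with $Q_k=[0,20]$, and the costs are $0$ and $3q_2$.

Ignoring the line gives price $5$ and flow $3$, which is infeasible. Treating the line as congested from node 1 to node 2 gives $p_1=7>p_2=13/2$, which is inconsistent. The algorithm returns $\rho_1=16/3$, $Z_1=V$, $A_1=\{1\}$ and $q=(26/3,14/3)$. This point is M-stationary. It is not a local equilibrium, because generator 2 gains by withholding.

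## 4 Meshed Networks

We first describe DC markets whose stationarity systems can be written explicitly. Put $W:=\mathrm{diag}(w)$ and $\varepsilon:=1/\sum_iw_i$. We call lines $e_1,\dots,e_m$ *orthonormal* if there are $g_\ell\in\Re^V$ and $c_\ell>0$ with

$$f_{e_\ell}=c_\ell\,g_\ell^TBf\quad(f\in\mathcal L),\qquad g_\ell^TW\mathbf 1=0,\qquad\big(g_\ell^TWg_{\ell'}\big)_{\ell,\ell'}=I.$$

Suppose that generators with $Q_k=[\underline q_k,\underline q_k+1]$ are placed in the network. For given numbers $\kappa_\ell$, write

$$x_k:=q_k-\underline q_k,\qquad g_{\ell k}:=g_\ell(i(k)),\qquad\xi_\ell:=\sum_kg_{\ell k}x_k-\kappa_\ell.$$

**Lemma 4.1.** *One can choose the intercepts and capacities, and add must-run generators, so that the following statements hold. For rational data this takes polynomial time.*

(i) *For every $x\in[0,1]^N$, system (1.1) has a unique solution. It satisfies $d>0$ and*

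$$p=-\varepsilon\Big(\sum_kx_k\Big)\mathbf 1-\sum_\ell\xi_\ell^+g_\ell.\tag{4.1}$$

*The only biactive pairs are those of the forward limits of the lines $e_\ell$ with $\xi_\ell=0$.*

(ii) *The point is C-stationary if and only if there are $t_{\ell k}\in[0,1]$, with $t_{\ell k}=0$ when $\xi_\ell<0$ and $t_{\ell k}=1$ when $\xi_\ell>0$, such that for all $k$*

$$\Psi_k:=p_{i(k)}-C_k'(q_k)-q_k\Big(\varepsilon+\sum_\ell t_{\ell k}g_{\ell k}^2\Big)\in N_{[0,1]}(x_k).\tag{4.2}$$

*It is M-stationary if and only if, in addition, one can take $t_{\ell k}\in\{0,1\}$ whenever $q_kg_{\ell k}<0$.*

*Proof.* (i) Choose $\Lambda>\max_{\ell,x}|\xi_\ell|$. Put $K_{e_\ell}:=c_\ell\Lambda$ and $\bar z:=\sum_\ell(\Lambda-\kappa_\ell)Wg_\ell$. Place a must-run generator with output $\Gamma$ at each node, and define the intercepts by

$$w_ia_i:=\Gamma+\sum_{i(k)=i}\underline q_k-\bar z_i.$$

With $p$ as in (4.1) and $d:=W(a-p)$, the vector of net injections is

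$$z=\bar z+\sum_kx_k\mathbf 1_{i(k)}+Wp.$$

It satisfies $\mathbf 1^Tz=0$ and $g_\ell^Tz=\Lambda+\xi_\ell-\xi_\ell^+\in(0,\Lambda]$. It is bounded independently of $\Gamma$, so $d>0$ for large $\Gamma$.

Give all other lines a capacity larger than $\max_x\|z\|_1$. They are never saturated, because a DC flow contains no directed cycle. Then (1.1) holds with $\lambda^+_{e_\ell}=\xi_\ell^+/c_\ell$ and all other line multipliers zero. Strict concavity makes $d$ unique. It determines $f$ and $p$, and the independence of $\mathbf 1,g_1,\dots,g_m$ determines $\lambda^\pm$.

(ii) In (2.1) we have $\delta=W\pi$, and among the entries of $u^\pm$ only the $u^+_{e_\ell}$ can be nonzero. The last line of (2.1) gives $\pi=\pi_0\mathbf 1+\sum_\ell c_\ell u^+_{e_\ell}g_\ell$ for a scalar $\pi_0$. The middle line has a solution $\varphi\in\mathcal L$ exactly when $\pi_0=\varepsilon q_k$, and then

$$c_\ell u^+_{e_\ell}+\varphi_{e_\ell}/c_\ell=q_kg_{\ell k}.$$

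The two summands have a nonnegative product exactly when they equal $t_{\ell k}q_kg_{\ell k}$ and $(1-t_{\ell k})q_kg_{\ell k}$ with $t_{\ell k}\in[0,1]$. Substituting this into (2.1) and Definition 2.1 gives the assertion. For a must-run generator the normal cone is $\Re$, so it imposes no condition. □

**Theorem 4.2.** *A DC network with given susceptances has an M-stationary point for all choices of demands, line capacities and generators (minimum outputs allowed) if and only if it is a tree. On any other network, there is a counterexample with only two generators that are not must-run.*

*Proof.* Trees are covered by Theorem 3.5. Otherwise, let $e$ be a line from $i$ to $j$ on a cycle, and let $i'$ be a third node of that cycle. Let $\hat\theta$ solve $B\,\mathrm{diag}(\chi)B^T\hat\theta=\mathbf 1_i-\mathbf 1_j$. Then $f_e=\chi_e\hat\theta^TBf$ on $\mathcal L$.

The vector $\hat\theta$ is harmonic outside $\{i,j\}$, and $i'$ is joined to each of $i,j$ by a path avoiding the other. The maximum principle gives $\hat\theta_j<\hat\theta_{i'}<\hat\theta_i$. So there is a positive probability vector under which $\hat\theta$ has mean $\hat\theta_{i'}$. Perturb it to a positive probability vector $w$ with a slightly larger mean. Let $g$ be $\hat\theta$ centered and scaled to unit variance under $w$. Then $e$ is orthonormal, $\varepsilon=1$, $g(i')=-\gamma<0$ and $g(j)=-c<0$. For a small perturbation,

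$$\gamma<\kappa':=\frac{c}{4+2c^2}.$$

Place generator 1 at $i'$, with $\underline q_1=L$ and $C_1=-L(1+\gamma^2/2)q_1$. Place generator 2 at $j$, with $\underline q_2=0$ and $C_2=-q_2$. Apply Lemma 4.1 with $\xi=\kappa'-\gamma x_1-cx_2$. Then

$$\Psi_1=L\gamma^2(\tfrac12-t_1)+O(1),\qquad\Psi_2=1-x_1+c\xi^+-(2+t_2c^2)x_2,$$

where the $O(1)$ term is bounded independently of $L$. Take $L$ large. At an M-stationary point, $t_1\in\{0,1\}$.

If $t_1=1$, then $\xi\ge0$ and $x_1=0$. The condition on $\Psi_2$ gives $x_2\ge1/(2+c^2)$, so $\xi\le-\kappa'<0$.

If $t_1=0$, then $\xi\le0$ and $x_1=1$. The condition on $\Psi_2$ gives $x_2=0$, so $\xi=\kappa'-\gamma>0$.

Both cases are contradictory. □

We next show that arbitrary coefficients $g_{\ell k}$ occur in DC networks.

**Lemma 4.3.** *Let a rational matrix $(g_{\ell k})\in[-1,1]^{m\times N}$ and a rational number $0<\varepsilon\le1/(m+2)$ be given. One can construct in polynomial time a DC network on a complete graph, weights $w>0$ with sum $1/\varepsilon$, nodes $i(k)$, and $m$ orthonormal lines with $g_\ell(i(k))=g_{\ell k}$.*

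*Proof.* We give each node $i$ a label $(g_\ell(i))_\ell\in\Re^m$ and a weight. Apart from a reference node $0$ with label zero, the nodes come in pairs with opposite labels and equal weights. This ensures $g_\ell^TW\mathbf 1=0$.

- For each $k$, take a pair with labels $\pm(g_{\ell k})_\ell$ and weight $1/(4mN)$. Its first node is $i(k)$. These pairs contribute to $(g_\ell^TWg_{\ell'})$ a matrix with entries $|\mu_{\ell\ell'}|\le1/(2m)$.
- For each $\ell<\ell'$ with $\mu_{\ell\ell'}\ne0$, take a pair with labels $\pm(\mathbf 1_\ell-\mathrm{sgn}(\mu_{\ell\ell'})\mathbf 1_{\ell'})$ and weight $|\mu_{\ell\ell'}|/2$. The matrix becomes diagonal, with entries $\mu_\ell\le1/2$.
- For each $\ell$, take *end nodes* $\ell^\pm$ with labels $\pm20n\mathbf 1_\ell$ and weight $(1-\mu_\ell)/(2(20n)^2)$. Here $n$ is the total number of nodes other than $0$. The matrix becomes $I$.

These weights sum to less than $m+2$. Give node $0$ the remainder of $1/\varepsilon$.

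Put $\tau:=1/(20n)$. Let $P$ be the symmetric $n\times n$ matrix with $P_{\ell^+i}=P_{i\ell^+}=g_\ell(i)$ for each node $i\ne0$ that is not an end node, and with all other entries zero. The entries of $J:=2\cdot\mathbf 1\mathbf 1^T+P$ lie in $[1,3]$. By the Neumann series, the entries of $M:=(I+\tau J)^{-1}$ differ from those of $I-\tau J$ by at most

$$\frac{9\tau^2n}{1-3\tau n}<\tau.$$

So $M$ has negative off-diagonal entries and positive row sums. It is therefore the Laplacian of a complete graph with positive susceptances, with the row and column of node $0$ deleted.

In this network, injections $z$ produce the angles $\theta=(I+\tau J)z$ with $\theta_0=0$. By construction, $\theta_{\ell^+}-\theta_{\ell^-}=\tau g_\ell^Tz$. The lines from $\ell^+$ to $\ell^-$ are thus orthonormal. □

We reduce from two problems on a loop-free digraph with in-neighbour sets $N_i$.

- The *threshold game* problem [14] asks for $x\in[0,1]^n$ with $x_i\le\eta_0$ whenever $\sum_{j\in N_i}x_j>\frac12+\eta_0$, and $x_i\ge1-\eta_0$ whenever $\sum_{j\in N_i}x_j<\frac12-\eta_0$. It is PPAD-complete for every $\eta_0<1/6$ [5]. We use $\eta_0=1/10$.
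- A *kernel* is a vector $x\in\{0,1\}^n$ such that $x_i=1$ exactly when $\sum_{j\in N_i}x_j=0$. Deciding whether a kernel exists is NP-complete [8, Problem GT57].

The reduction pairs a large generator, which reacts to the slope of its price, with a small one, which reacts only to the level. A related use of large and small sellers appears in [10] for nonlinear demands.

**Theorem 4.4.** *Consider DC markets on complete graphs, with minimum outputs allowed.*

(i) *Computing a C-stationary point is PPAD-hard, even on a class of markets that always have one.*

(ii) *Deciding whether an M-stationary point exists is NP-complete. The same holds for S-stationary points.*

*Proof.* Given a digraph on $n$ vertices, put

$$\eta:=\frac1{20n^2},\qquad\gamma:=\frac{\eta}{100},\qquad\varepsilon:=\frac1{200n^2},\qquad L:=\frac{12}{\gamma^2}.$$

Each vertex $i$ receives two generators. The *sensor* has output $L+x_i$ and constant marginal cost $-L(1+\varepsilon+\gamma^2/2)$. The *relay* has output $x_i'$ and constant marginal cost $-2$. Here $x_i,x_i'\in[0,1]$. By Lemmas 4.1 and 4.3, we can give each vertex two lines with

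$$\xi_i'=x_i+x_i'+1,\qquad\xi_i=\eta\Big(\frac{|N_i|}2-\frac14\Big)-\gamma x_i-\eta\sum_{j\in N_i}x_j'.$$

The first line is always congested, and $\xi_i\le\eta n/2$.

For relay $j$, (4.1) and (4.2) give

$$\Psi=1-x_j-2x_j'+r_j,\qquad|r_j|\le3n\varepsilon+2n^2\eta^2\le\frac1{50n}.$$

The remainder $r_j$ collects the terms in $\varepsilon$ and those of the lines $\xi_i$ with $j\in N_i$. The relay's condition is therefore

$$x_j'=\mathrm{mid}\{0,\,1,\,(1-x_j+r_j)/2\}.\tag{4.3}$$

It implies $|x_j'-(1-x_j)/2|\le1/(100n)$. If (4.3) holds for all $j$, then

$$\Big|\frac{2\xi_i}\eta-\Big(\sum_{j\in N_i}x_j-\frac12\Big)\Big|\le\frac1{25}.\tag{4.4}$$

For sensor $i$, let $t_i$ be its coefficient on the line $\xi_i$. Then $\Psi=6-12t_i+r$ with $|r|\le5$. Hence its condition forces $x_i=1$ when $t_i=0$, and $x_i=0$ when $t_i=1$. Conversely, it holds in both of these cases.

(i) By (4.4), every C-stationary point gives a solution $x$ of the threshold game. The set of admissible vectors $\Psi$ in (4.2) is nonempty, convex and compact, and it is upper semicontinuous in the outputs. By Kakutani's theorem, a C-stationary point exists.

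(ii) A sensor has positive output and the coefficient $-\gamma<0$ on its line $\xi_i$. At an M-stationary point, therefore, $t_i\in\{0,1\}$ and $x$ is binary. By (4.4), $x$ is a kernel.

Conversely, let $x$ be a kernel. Give every generator the coefficient $1-x_i$ on the line $\xi_i$, and the coefficient $1$ on the line $\xi_i'$. Then each $r_j$ is a continuous function of $x'$, so (4.3) has a solution by Brouwer's theorem. By (4.4), $\xi_i>0$ when $x_i=0$ and $\xi_i<0$ when $x_i=1$. So the chosen coefficients are admissible, (4.2) holds, and no pair is biactive. The point is S-stationary. Membership in NP was noted in Section 2. □

## 5 Equilibria on Radial Networks

We finally show that M-stationarity in Theorem 3.5 cannot be replaced by any of the stronger notions in Definition 2.1, even if one only asks to find such a point when it exists, unless P = NP.

**Theorem 5.1.** *For markets on stars, with minimum outputs allowed, it is NP-hard to distinguish those having an S-stationary global equilibrium from those having no B-stationary point. Hence the existence of an S-stationary point is NP-complete. The existence of a B-stationary point, a local equilibrium or a global equilibrium is NP-hard.*

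*Proof.* Take a Subset Sum instance [8] with positive integers $c_1,\dots,c_n$ and an integer target $0<\tau<C:=\sum_ic_i$. Put $P:=3C+2$ and $\omega:=1/(4(n+2)P)$.

*The market.* The center $0$ has $w_0=1$. It has one generator, with output $x_0\in[0,1/4]$ and cost $-Px_0+8Px_0^2$. Every leaf has weight $\omega$. Every leaf generator has minimum output $L$ and constant marginal cost $-2L$. Let $X_i$ be the total output of these generators above their minimum at leaf $i$, and put $X_0:=x_0$.

- For $i=1,\dots,n$, an *item leaf* has three generators, each with an output range of length $2c_i$.
- Two *test leaves* $j\in\{A,B\}$ have one generator each, with ranges of lengths $r_A:=3\omega(C-\tau)$ and $r_B:=3\omega\tau$. Put $\theta_A:=-\omega(3\tau+1)$ and $\theta_B:=\omega$.

Give all lines a large capacity $K$. As in Lemma 4.1, add must-run generators and choose the intercepts so that all consumptions are positive and the net injection of node $i$ is $X_i+w_ip_i+\bar z_i$. We take $\bar z_i=-K-3c_i$ at item leaves, $\bar z_j=K-\theta_j$ at test leaves, and $\bar z_0=(n-2)K$. Put

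$$\xi_i:=X_i+\omega p_0-3c_i,\qquad\xi_j:=\theta_j-X_j-\omega p_0.$$

The unique solution of (1.1) has flows $-K+\xi_i^+$ and $K-\xi_j^+$ toward the center. Its prices satisfy

$$p_i=p_0+\frac{\xi_i^-}\omega,\qquad p_j=p_0-\frac{\xi_j^-}\omega,\qquad p_0+x_0+\sum_i\xi_i^+-\sum_j\xi_j^+=0.\tag{5.1}$$

The left side of the last equation increases in $p_0$. It is negative at $-3C-1$ and positive at $1$. So $-3C-1<p_0<1$, and $|\omega p_0|<1$. If $X_i=6c_i$ for $i$ in a set $I$ and $X_i=0$ for the other items, then

$$\Big|p_0+3\sum_{i\in I}c_i\Big|\le\frac14+(n+2)\omega P=\frac12.\tag{5.2}$$

When a leaf generator raises its output, the quantity $X+\omega p_0$ of its leaf increases strictly. Its own price falls at rate $1/\omega\ge3$ while its leaf has $\xi<0$, and at rate at most $1$ while $\xi>0$. All prices are bounded independently of $L$. Choose $L$ larger than $2C$ plus this bound. Then the generator's profit has a negative derivative where $\xi<0$, and a positive derivative where $\xi>0$. At $\xi=0$, the same signs hold for the corresponding one-sided derivatives.

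All these numbers have polynomial size. Since $y$ is a piecewise affine function of $q$, B-stationarity means that no generator has a profitable feasible one-sided derivative.

*A B-stationary point gives a solution.* At an item leaf, $\xi_i<0$ forces $X_i=0$, and $\xi_i\ge0$ forces $X_i=6c_i$. Hence $\xi_i\ne0$, and (5.2) applies.

The central generator's marginal profit is positive at $0$ and negative at $1/4$, so $0<x_0<1/4$. Suppose that $\xi_j=0$ at a test leaf. Raising $x_0$ makes $\xi_j$ positive, while lowering $x_0$ makes it negative. By (5.1), the slope of $p_0$ in $x_0$ is then strictly smaller in absolute value on the right than on the left. The central generator's right derivative thus exceeds its left derivative, which contradicts B-stationarity.

So each test leaf has either $\xi_j<0$ and $X_j=0$, or $\xi_j>0$ and $X_j=r_j$. In both cases $\omega p_0\notin[\theta_j-r_j,\theta_j]$, that is,

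$$p_0\notin[-3C-1,\,-3\tau-1]\cup[1-3\tau,\,1].$$

Hence $|p_0+3\tau|<1$, and (5.2) gives $\sum_{i\in I}c_i=\tau$.

*A solution gives an equilibrium.* Let $\sum_{i\in I}c_i=\tau$. Put $X_i:=6c_i$ on $I$ and $X_i:=0$ on the other items. Put $X_A:=0$ and $X_B:=r_B$, and let $x_0$ be a best response. By (5.2), $\xi_A<0<\xi_B$.

A single item generator can only move $X_i$ within $[0,2c_i]$ or within $[4c_i,6c_i]$, so it cannot change the sign of $\xi_i$. A deviation by a test generator moves its $\xi_j$ further from zero. Hence every leaf generator is at a global optimum, and the point is a global equilibrium. No pair is biactive, so each problem (1.2) is locally a linearly constrained program. The point is therefore S-stationary. □

## 6 Conclusions

For the Cournot electricity EPEC with linear demands and convex quadratic costs, the voltage law around cycles decides whether M-stationarity is always attainable. Without it, an M-stationary point always exists and an ascending sequence of minimum cuts finds one in polynomial time. With it, and with minimum outputs allowed, the M-stationarity equations can be inconsistent already on a triangle, so that no globalization strategy can solve them. On general DC networks, no polynomial algorithm finds even a C-stationary point unless all of PPAD is solvable in polynomial time.

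We have not determined whether the negative results persist when all minimum outputs are zero, or whether the hardness in Theorem 4.4 persists on sparse meshed networks. It is also open whether Theorem 3.5 extends to firms that own plants at several nodes.
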